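# Near-parametric estimation of bounded-depth regression trees with random leaf values, in polynomial time and under any design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a bounded scalar response whose regression function is a tree with at most $K$ leaves and depth at most $h$, on $d$ covariates. The tree and the covariate distribution are arbitrary. The leaf values are then drawn uniformly from an arbitrary cube of side $\sigma$. We construct a randomized estimator, itself a tree with at most $K$ leaves, whose squared error is at most $\{K\log(nd)/(\sigma\alpha)\}^{O(h^2)}/n$ with probability $1-\alpha$. Its cost is $d\,n^{O(1)}$, with an exponent that depends on neither $K$ nor $h$. No independence, density or impurity decrease condition is required. The result allows for misspecification. It also covers right-censored data with Kaplan-Meier weights, under Stute's condition and for responses restricted to a fixed follow-up horizon. On an example where our error is $1/n$ up to logarithms, every pruning of the CART tree has error at least a negative power of $\log n$.

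**MSC 2020 subject classifications:** Primary 62G08, 62N02; secondary 68Q32, 62P05.

**Keywords and phrases:** Regression tree, censoring, risk classes, smoothed analysis, Fisher information.

## Introduction

An insurer who fits a regression tree wants to discover the risk classes of a portfolio. Lopez, Milhaud and Thérond (2016) pursued this goal for claim amounts that are known only at the end of a censored duration, by inserting Kaplan-Meier weights into the CART algorithm of Breiman et al. (1984). Their bounds, of order $K/n$, compare the estimator with the best function on the partition that the algorithm has produced. They do not say whether this partition is the right one. The question behind their work therefore remains, even without censoring: if the population consists of a few classes described by a tree, can a fast algorithm find them?

Statistically there is no obstacle. Least squares over all trees with $K$ leaves has an error of order $K\log(nd)/n$; see Xu, Ghosh and Tan (2026), and Ausset, Clémençon and Portier (2022) for empirical risk minimization under censoring. However, exhaustive search at depth $h$ examines about $(nd)^h$ cells. The distribution-free algorithm of Ehrenfeucht and Haussler (1989), designed for noiseless Boolean labels, takes time $d^{O(\log K)}$. For worst-case leaf values, a growing exponent is unavoidable for statistical query algorithms, since the parity of $h$ bits is a tree of depth $h$ (Blum et al. (1994)).

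Guarantees for fast algorithms rest on further structure. Chi et al. (2022), Mazumder and Wang (2023) and Xu, Cai and Tan (2026) assume a sufficient impurity decrease in every cell. Klusowski and Tian (2024) allow any design, but assume additivity and obtain a logarithmic rate. Other results concern independent covariates, with arbitrary marginals (Moakhar et al. (2026)) or randomly perturbed ones (Kalai, Samorodnitsky and Teng (2009), Brutzkus, Daniely and Malach (2020)). The closest works are Kocaoglu et al. (2014) and Tan, Klusowski and Balasubramanian (2024), who show that generic coefficients make sparse functions easy to learn when the covariates are uniform on the hypercube. For linear models, Chandrasekaran, Meka and Stavropoulos (2025) allow any design, but draw the relevant variables at random.

We show that randomness in the leaf values alone is enough. The covariate distribution, the relevant variables, the thresholds and the shape of the tree may all be chosen adversarially. This is a smoothed analysis in the sense of Spielman and Teng (2004). It is also natural in insurance, where credibility theory treats class means as random (Bühlmann (1967)). For fixed $K$ and a fixed amount of randomness, we obtain the rate $1/n$ up to a power of $\log(nd)$, in time linear in $d$ and polynomial in $n$. To our knowledge, no such result was available for a noisy scalar response and an arbitrary design. The procedure is not CART and its constants are very large, so the contribution is theoretical.

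The difficulty is adaptivity. In a mixed cell chosen in advance, random leaf values are unlikely to cancel each other. But an algorithm chooses its cells by looking at these values, and correlated covariates can lead it to the cells where they do cancel. We proceed in three ways. We draw splits from the solution of a convex program, and differentiate this solution in the leaf values to show that the drawn splits approximately span the next level of the true tree. We use Fisher information to measure how much randomness these draws consume. Finally, we restore this randomness by rebuilding a tree from a subsample small enough to be classified without error.

Several tools are borrowed. The convex program is an entropy-penalized form of kernel learning (Lanckriet et al. (2004), Micchelli and Pontil (2005)). Growing products of basis functions goes back at least to Friedman (1991), and the sampling argument is Maurey's (Pisier (1981)). The integration by parts is the one behind the van Trees inequality (Gill and Levit (1995)). Controlling adaptivity through information is the theme of Dwork et al. (2015) and Russo and Zou (2016).

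Section 1 sets up the model and Section 2 defines the procedure. The main results are in Section 3, and Section 4 gives the comparison with CART. Throughout, $\mathcal C$ denotes an absolute constant whose value may change.

## 1. Observations and model

### 1.1. Censored responses

Let $T$ be a duration, $M$ a mark such as a claim amount, $\mathbf X\in\mathbb R^d$ a vector of covariates and $C$ a censoring time. We observe $n$ independent copies of $(Y,\delta,\delta M,\mathbf X)$, where $Y=\min(T,C)$ and $\delta=\mathbf 1_{T\le C}$. For a given function $\psi$ with values in $[0,1]$, the target is
$$\pi_0(\mathbf x)=E[\psi(M,T)\mid \mathbf X=\mathbf x].$$
Like Lopez, Milhaud and Thérond (2016), we use the condition of Stute (1993) and a follow-up horizon $\tau$.

**Assumption 1.**

1. *$T$ and $C$ are independent and continuous, and $\mathbb P(T\le C\mid M,T,\mathbf X)=\mathbb P(T\le C\mid T)$.*
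2. *$\psi(m,t)=0$ for $t>\tau$, and $\mathbb P(Y>\tau)\ge c_0>0$.*

Let $G$ be the distribution function of $C$ and $\hat G$ its Kaplan-Meier estimator. Following Koul, Susarla and Van Ryzin (1981), define the responses
$$U_i=\frac{\delta_i\,\psi(M_i,Y_i)}{1-\hat G(Y_i-)}.\tag{1.1}$$
The denominator is at least the proportion of individuals at risk at $Y_i$, so $0\le U_i\le n$.

Our results also cover the *uncensored case*, in which $U_i=\psi(M_i,T_i)$ is observed. Assumption 1 is then dropped, and we put $c_0=1$.

### 1.2. Risk classes with random values

A *split* is a set $\{\mathbf x:x^{(j)}\le s\}$ or its complement. A tree divides each internal node in two by a split. Fix integers $K\ge2$ and $1\le h\le K$, together with:

- a probability measure $\mu$ on $\mathbb R^d$;
- a tree of depth at most $h$, whose leaves $A_1,\dots,A_{K_0}$, with $K_0\le K$, are called the *classes*;
- an axis-parallel cube $\Gamma\subset[0,1]^{K_0}$ of side $\sigma>0$.

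These three objects are unknown and may depend on $n$. For $\gamma\in\mathbb R^{K_0}$, put $\pi_\gamma=\sum_l\gamma_l\mathbf 1_{A_l}$.

**Assumption 2.** *The vector $\gamma$ is uniform on $\Gamma$. Given $\gamma$, the observations are i.i.d., $\mathbf X$ has law $\mu$, and $\|\pi_0-\pi_\gamma\|_{L^2(\mu)}\le\beta$ for a constant $\beta\geq 0$.*

The model is well specified when $\beta=0$. Both $\pi_0$ and Assumption 1 are understood conditionally on $\gamma$. Subject to these assumptions, the noise and the censoring distribution may depend on $\gamma$ in any measurable way. In particular, binary responses are allowed.

### 1.3. Notation on the sample

We identify a function with the vector of its values at $\mathbf X_1,\dots,\mathbf X_n$. We give $\mathbb R^n$ the inner product $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|$. For a subspace $V$, let $\Pi_V$ be the orthogonal projector on $V$, and let $V\mathbf 1_H=\{v\mathbf 1_H:v\in V\}$. For a tree $\mathcal S$, let $V(\mathcal S)$ be the span of the indicators of its leaves.

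Let $\mathcal H$ be the list, in a fixed order, of the splits $\{x^{(j)}\le X_i^{(j)}\}$ and their complements. It has $D=2nd$ entries, and every split coincides on the sample with one of them. Put $\Lambda=1+\log D$.

## 2. A tree procedure for arbitrary designs

The procedure takes as inputs $K$, $h$ and an integer $B$. Given $\alpha\in(0,1)$, we assume from now on that
$$\left(\frac{200K^4\Lambda^3}{\sigma\alpha}\right)^3\le B\le n^{1/(14h)}.\tag{2.1}$$
All its random draws use independent seeds, which are independent of $\gamma$ and of the data.

### 2.1. Growing a space of rules

The *growing step* starts from a response $u\in\mathbb R^n$, a tree $\mathcal S$ with at most $K$ leaves, and a scale $\eta>0$. Set $V_0=V(\mathcal S)$ and perform the following rounds for $t=1,\dots,h$.

**Step t.1.** For $H\in\mathcal H$, let $P_H=\Pi_{V_{t-1}+V_{t-1}\mathbf 1_H}-\Pi_{V_{t-1}}$. This is the orthogonal projector on the new directions offered by $H$.

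**Step t.2.** With $L=B^{3t}$ and $P_w=\sum_Hw_HP_H$, minimize
$$F_u(w)=\langle u,(I+LP_w)^{-1}u\rangle+\eta\sum_Hw_H\log w_H\tag{2.2}$$
over probability vectors $w$ on $\mathcal H$, to within an additive error $\eta B^{-6h}$.

**Step t.3.** Draw $s_t=B^{3t+1}$ independent splits $H_1,\dots,H_{s_t}$ from $w$, and set $V_t=V_{t-1}+\sum_jV_{t-1}\mathbf 1_{H_j}$.

The output is $\Pi_{V_h}u$. We call the growing step *ideal* when $u=\pi_\gamma$ and the minimizations are exact.

### 2.2. From the fitted values back to a tree

The *rebuilding step* takes a vector of fitted values and a subsample $\mathcal I$ of indices. Put $\theta=B^{-1/3}$. Sort the fitted values on $\mathcal I$, and cut the sorted list at every gap larger than $2\theta$. This divides $\mathcal I$ into groups.

Start with all the groups at the root. At a node holding at least two groups, use the first $H\in\mathcal H$ that cuts none of these groups and has at least one of them on each side. Stop when each leaf holds one group. If there are more than $K$ groups, or if a required split does not exist, return the tree with one leaf.

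The resulting tree depends on the fitted values only through the unordered partition of $\mathcal I$.

### 2.3. Iteration and selection of the final tree

Let $\mathcal S_0$ be the tree with one leaf, and let $\eta_k=2^{-k}$. For $k=0,\dots,\lfloor\log_2n\rfloor$:

1. run the growing step with response $U=(U_1,\dots,U_n)$, tree $\mathcal S_k$ and scale $\eta_k$;
2. draw a subsample $\mathcal I_{k+1}$ of $N_{k+1}=\lceil4K\Lambda/\eta_{k+1}\rceil$ indices, uniformly and with replacement;
3. apply the rebuilding step to obtain $\mathcal S_{k+1}$.

Among all these trees, let $\hat{\mathcal S}$ minimize $\|U-\Pi_{V(\mathcal S)}U\|$. On each leaf of $\hat{\mathcal S}$, the estimator $\hat\pi$ is the mean of the $U_i$ in that leaf, clipped to $[0,1]$.

Lemma 3 shows that the procedure needs at most $d\,n^{\mathcal C}(1+\|U\|^2)$ operations. Real arithmetic, comparisons, elementary functions and uniform draws are counted at unit cost.

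## 3. Consistency of the procedure

The proof has three stages.

1. If the starting tree is independent of $\gamma$, the ideal growing step reduces its error by a large factor (Proposition 1).
2. The rebuilding step gives up part of this gain to recover independence, so that the argument can be repeated down to the noise level (Theorem 1).
3. We bound the noise level of the responses (1.1) and pass from the sample to $\mu$ (Theorem 2).

In Sections 3.1 and 3.2, the points $\mathbf X_i$ are deterministic and arbitrary, and $\gamma$ is uniform on $\Gamma$.

### 3.1. A bound on the error of the growing step

A tree $\mathcal S$ is *$\eta$-accurate* if its leaves can be labelled by classes so that at most $\eta n$ sample points receive a wrong label. In that case, for every $\gamma\in\mathbb R^{K_0}$,
$$\operatorname{dist}(\pi_\gamma,V(\mathcal S))^2\le\eta\max_{l,l'}|\gamma_l-\gamma_{l'}|^2.\tag{3.1}$$
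In particular, $\operatorname{dist}(\mathbf 1_A,V(\mathcal S))^2\le\eta$ for every node $A$ of the true tree.

**Proposition 1.** *Assume (2.1). Let $\mathcal S$ be a fixed $\eta$-accurate tree with at most $K$ leaves. The ideal growing step started from $\mathcal S$ at scale $\eta$ satisfies*
$$E\left[\operatorname{dist}(\pi_\gamma,V_h)^2\right]\le\frac{9hK^2\Lambda}{B}\,\eta,$$
*where the expectation is over $\gamma$ and the draws.*

*Proof.* **A smooth law for $\gamma$.** Put $b=\sigma/K$. Give $\gamma_l$ the density that equals $(\sigma+b)^{-1}$ on the $l$-th side of $\Gamma$, equals $(\sigma+b)^{-1}\cos^2(\pi x/(2b))$ at distance $x\le b$ from this interval, and vanishes elsewhere. Its Fisher information for location is $\pi^2/\{b(\sigma+b)\}\le\pi^2K/\sigma^2$.

The product $p$ of these densities is continuously differentiable and supported in $[-1/2,3/2]^{K_0}$. The uniform density on $\Gamma$ is at most $(1+1/K)^{K_0}p\le3p$. We write $E_p$ when $\gamma$ has density $p$.

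**One node.** Let $A=A'\cap H^*$ be a node of the true tree at depth $t\ge 1$, where $A'$ is its parent. On the sample we may take $H^*\in\mathcal H$. We claim that
$$E_p\left[\operatorname{dist}(\mathbf 1_A,V_t)^2\right]\le E_p\left[\operatorname{dist}(\mathbf 1_{A'},V_{t-1})^2\right]+\frac{3\Lambda\eta}{B}.\tag{3.2}$$

Let $\omega$ be the list of splits drawn before round $t$. It determines $V_{t-1}$ and the projectors $P_H$. Put
$$y=(I-\Pi_{V_{t-1}})\pi_\gamma,\qquad a=(I-\Pi_{V_{t-1}})\mathbf 1_A,\qquad z=P_{H^*}a.$$
By (3.1), $\|y\|^2\le4\eta$ and $\|z\|^2\le\|a\|^2\le\eta$. Since $\mathbf 1_A=\mathbf 1_{A'}\mathbf 1_{H^*}$,
$$\|a-z\|=\operatorname{dist}(\mathbf 1_A,V_{t-1}+V_{t-1}\mathbf 1_{H^*})\le\operatorname{dist}(\mathbf 1_{A'},V_{t-1}).\tag{3.3}$$

Each $P_H$ vanishes on $V_{t-1}$, so $F_{\pi_\gamma}$ and $F_y$ differ by a constant. Let $w$ be their minimizer, and let $r=(I+LP_w)^{-1}y$. A dot denotes the derivative $\sum_{l:A_l\subset A}\partial/\partial\gamma_l$, taken with $\omega$ fixed. Then $\dot y=a$, and Lemma 1 applies.

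Let $z_H$ be the vectors of Lemma 1(iv). Given $(\gamma,\omega)$, the average $s_t^{-1}\sum_jz_{H_j}$ belongs to $V_t$, has mean $a-\dot r$, and has total variance at most $L\Lambda\eta/s_t=\Lambda\eta/B$. Together with Lemma 1(iii), this gives
$$E_p\left[\operatorname{dist}(\mathbf 1_A,V_t)^2\mid\gamma,\omega\right]\le\|\dot r\|^2+\frac{\Lambda\eta}B\le\|a-z\|^2+2\langle z,\dot r\rangle+\frac{\Lambda\eta}B.\tag{3.4}$$

**Integration by parts.** The joint density $q(\gamma,\omega)$ is $p(\gamma)$ times the product of the probabilities of the successive draws. By Lemma 1, it is continuously differentiable in $\gamma$, and it has compact support.

The score $\dot q/q$ is the sum of $\dot p/p$ and one term for each draw. Each of the latter is centered given $\gamma$ and the earlier draws, so all the terms are orthogonal. The term $\dot p/p$ has second moment at most $\pi^2K^2/\sigma^2\le B$. Each other term has second moment at most $1/2$. This follows from Lemma 1(ii), applied in the round $t'$ of the draw with direction $(I-\Pi_{V_{t'-1}})\mathbf 1_A$. Hence
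$$E_p[(\dot q/q)^2]\le B+\frac12\sum_{t'=1}^{t-1}B^{3t'+1}\le B^{3t-2}.$$

By Lemma 1(i), $|\langle z,r\rangle|=|\langle z,P_{H^*}r\rangle|\le\eta(\Lambda B^{-3t})^{1/2}$. Moreover, $z$ depends on $\omega$ only. Therefore
$$E_p\langle z,\dot r\rangle=-\sum_\omega\int\langle z,r\rangle\,\dot q(\gamma,\omega)\,d\gamma\le\eta(\Lambda B^{-3t})^{1/2}(B^{3t-2})^{1/2}\le\frac{\Lambda\eta}B.$$
With (3.3) and (3.4), this proves (3.2).

**Summation along a branch.** The indicator of the root lies in $V_0$, and the spaces $V_t$ increase. So (3.2) gives $E_p[\operatorname{dist}(\mathbf 1_{A_l},V_h)^2]\le3h\Lambda\eta/B$ for every $l$. For $\gamma\in\Gamma$,
$$\operatorname{dist}(\pi_\gamma,V_h)^2\le K\sum_l\operatorname{dist}(\mathbf 1_{A_l},V_h)^2.$$
Returning from $p$ to the uniform law costs a factor 3. □

### 3.2. Consistency for a fixed design

Let $m=B^{6h^2}$. Let $\mathcal V$ be the family of subspaces spanned by at most $m$ indicators, each of an intersection of at most $2K$ splits. Since
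$$K\prod_{t=1}^h(1+s_t)\le B^{1+(3h^2+7h)/2}\le m,$$
this family contains all the spaces $V_t$ and $V_{t-1}+V_{t-1}\mathbf 1_H$ that a growing step can produce. It also contains $V(\mathcal S)+V(\mathcal S')$ for any two trees with at most $K$ leaves. We measure errors by
$$\|\xi\|_*=\max_{V\in\mathcal V}\|\Pi_V\xi\|\le\|\xi\|.$$

**Theorem 1.** *Let the design be fixed, let $\gamma$ be uniform on $\Gamma$, and assume (2.1). Let $U=\pi_\gamma+\xi$, where the random vector $\xi$ may depend on $\gamma$ in any way. For every constant $\nu\ge0$,*
$$\mathbb P\left(\|\xi\|_*\le\nu\ \text{ and }\ \|\hat\pi-\pi_\gamma\|^2>3B^{14h}\nu^2+\frac2n\right)\le\alpha.$$

*Proof.* Let $\eta^*=\max(B^{14h}\nu^2,1/n)$, and let $k^*$ be the first $k\geq 0$ with $\eta_k<\eta^*$. Then $k^*\le\lfloor\log_2n\rfloor+1\le2\Lambda$, so the procedure does produce $\mathcal S_{k^*}$.

**Reference trees.** Put $\mathcal S_0^*=\mathcal S_0$, which is $1$-accurate. For $k\ge1$, let $\mathcal S_k^*$ be the tree that the rebuilding step constructs from the partition of $\mathcal I_k$ into true classes. The required splits exist: for any collection of at least two classes, the split at their lowest common ancestor in the true tree is admissible. The tree $\mathcal S_k^*$ is a function of $\mathcal I_k$ alone, so it is independent of $(\gamma,\xi)$.

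Listing nodes in preorder shows that there are at most $(D+1)^{2K}\le e^{2K\Lambda}$ trees with at most $K$ leaves and splits in $\mathcal H$. Each has at most $K^K\le e^{K\Lambda}$ labellings. A labelled tree that errs on more than $\eta_kn$ points is correct on all of $\mathcal I_k$ with probability at most $e^{-N_k\eta_k}\le e^{-4K\Lambda}$. Hence
$$\mathbb P(\mathcal S_k^*\text{ is not }\eta_k\text{-accurate})\le e^{-K\Lambda}\le1/B.\tag{3.5}$$
The leaf values are also separated with high probability:
$$\mathbb P\left(\min_{l\ne l'}|\gamma_l-\gamma_{l'}|\le4\theta\right)\le4K^2\theta/\sigma.\tag{3.6}$$

**Exact classification of the next subsample.** Let $k<k^*$. Let $g_k$ be the output of the growing step with response $U$, scale $\eta_k$ and the seeds of iteration $k$, but started from $\mathcal S_k^*$. Let $\mathcal E_k$ be the event that $\|\xi\|_*\le\nu$, that $\mathcal S_k^*$ is $\eta_k$-accurate, and that $|g_k-\pi_\gamma|>\theta$ at some point of $\mathcal I_{k+1}$.

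Condition on a value of $\mathcal S_k^*$ that is $\eta_k$-accurate. When $\|\xi\|_*\le\nu$,
$$\|g_k-\pi_\gamma\|^2=\operatorname{dist}(\pi_\gamma,V_h)^2+\|\Pi_{V_h}\xi\|^2\le\operatorname{dist}(\pi_\gamma,V_h)^2+\eta_k/B.$$
By Markov's inequality and a union bound over $\mathcal I_{k+1}$, the probability of $\mathcal E_k$ given $(\gamma,\xi,V_h)$ is at most
$$\mathbf 1_{\|\xi\|_*\le\nu}\,\min\left[1,\ N_{k+1}\theta^{-2}\{\operatorname{dist}(\pi_\gamma,V_h)^2+\eta_k/B\}\right].$$
Given $(\gamma,\xi)$, Lemma 2 allows us to replace $V_h$ by its ideal version in the expectation of this quantity, at a cost of $B^{-1/2}$. We then drop the indicator and apply Proposition 1. Since $N_{k+1}\le9K\Lambda/\eta_k$ and $h\le K$,
$$\mathbb P(\mathcal E_k)\le B^{-1/2}+90K^4\Lambda^2B^{-1/3}.\tag{3.7}$$

The events in (3.5) for $1\le k\le k^*$, in (3.6), and in (3.7) for $k<k^*$ have total probability at most $188K^4\Lambda^3\sigma^{-1}B^{-1/3}\le\alpha$. Suppose that none of them occurs and that $\|\xi\|_*\le\nu$.

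If $\mathcal S_k=\mathcal S_k^*$ with $k<k^*$, the procedure computes $g_k$. On $\mathcal I_{k+1}$, the values of $g_k$ differ by at most $2\theta$ within a class and by more than $2\theta$ between classes. The groups are therefore the true classes, and $\mathcal S_{k+1}=\mathcal S_{k+1}^*$. By induction, $\mathcal S_{k^*}$ is $\eta_{k^*}$-accurate.

**Selection.** Let $g=\Pi_{V(\mathcal S_{k^*})}\pi_\gamma$ and $\hat g=\Pi_{V(\hat{\mathcal S})}U$. By (3.1), $\|g-\pi_\gamma\|^2\le\eta^*$. From $\|U-\hat g\|\le\|U-g\|$ we obtain
$$\|\hat g-\pi_\gamma\|^2-\|g-\pi_\gamma\|^2\le2\langle\xi,\hat g-g\rangle\le2\nu\left(\|\hat g-\pi_\gamma\|+\|g-\pi_\gamma\|\right).$$
Thus $\|\hat g-\pi_\gamma\|\le\sqrt{\eta^*}+2\nu$. Clipping does not increase the error, and $2\eta^*+8\nu^2\le3B^{14h}\nu^2+2/n$. □

### 3.3. Consistency with censored data

**Theorem 2.** *Suppose that Assumption 2 and (2.1) hold, and that the data are either uncensored or satisfy Assumption 1. The estimator $\hat\pi$ is a tree with at most $K$ leaves, computed in at most $d\,n^{\mathcal C}$ operations. With probability at least $1-\alpha-4/n$ over $\gamma$, the data and the draws,*
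$$\|\hat\pi-\pi_0\|_{L^2(\mu)}^2\le\mathcal C\left(B^{14h}\beta^2+\frac{B^{21h^2}}{c_0^6\,n}\right).\tag{3.8}$$
*For the smallest admissible $B$, the right-hand side is at most*
$$\left(\frac{K\Lambda}{\sigma\alpha}\right)^{\mathcal Ch^2}\left(\beta^2+\frac1{c_0^6\,n}\right).\tag{3.9}$$

If no integer satisfies (2.1), then (3.9) exceeds one and holds for any estimator with values in $[0,1]$.

*Proof.* Define $U_i^\circ$ by (1.1) with $G$ in place of $\hat G$, and put $U^\circ=U$ in the uncensored case. Under Assumption 1, $E[\delta\mid M,T,\mathbf X]=1-G(T-)$. So in both cases $U_i^\circ\in[0,1/c_0]$ has conditional mean $\pi_0(\mathbf X_i)$. Write
$$\xi=(U-U^\circ)+(U^\circ-\pi_0)+(\pi_0-\pi_\gamma).$$
Conditionally on $\gamma$, each of the next three bounds fails with probability at most $1/n$.

First, Proposition C1 gives $\sup_{t\le\tau}|\hat G(t)-G(t)|\le\mathcal Cc_0^{-1}(\Lambda/n)^{1/2}$. We may assume that this bound is at most $c_0/2$, since otherwise (3.8) is trivial. Then $\|U-U^\circ\|^2\le\mathcal C\Lambda/(c_0^6n)$.

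Second, given the covariates and a unit vector $v$, Hoeffding's inequality bounds $\mathbb P(\langle U^\circ-\pi_0,v\rangle>x)$ by $\exp(-2nc_0^2x^2)$. The family $\mathcal V$ has at most $e^{2Km\Lambda}$ members, and the unit sphere of each has a $1/2$-net with at most $5^m$ points. A union bound gives $\|U^\circ-\pi_0\|_*^2\le\mathcal CmK\Lambda/(c_0^2n)$.

Third, Bernstein's inequality gives $\|\pi_0-\pi_\gamma\|^2\le2\beta^2+\mathcal C\Lambda/n$.

The covariates are independent of $\gamma$. We may therefore apply Theorem 1 conditionally on them, with $\nu^2=\mathcal C\{\beta^2+mK\Lambda/(c_0^6n)\}$. This bounds $\|\hat\pi-\pi_\gamma\|^2$ by the right-hand side of (3.8).

It remains to change the norm. Intersections of at most $2K$ splits have at most $\{2d(2n+1)\}^{2K}$ traces on $2n$ points. Let $\mu_n$ be the empirical law of the covariates. By Proposition C2, with probability at least $1-1/n$, every such intersection $R$ satisfies $\mu(R)\le2\mu_n(R)+\mathcal CK\Lambda/n$. The function $\hat\pi-\pi_\gamma$ is bounded by one, and is constant on each cell of a partition into at most $K^2$ such sets. Hence
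$$\|\hat\pi-\pi_\gamma\|_{L^2(\mu)}^2\le2\|\hat\pi-\pi_\gamma\|^2+\mathcal CK^3\Lambda/n.$$
The triangle inequality gives (3.8). The cost follows from Lemma 3 and $\|U\|\le n$. □

The procedure also recovers the classes themselves.

**Corollary 1.** *Under the conditions of Theorem 2 with $\beta=0$, the following holds with probability at least $1-2\alpha-4/n$. The leaves of $\hat{\mathcal S}$ can be labelled by classes so that the misclassified region has $\mu$-measure at most $\mathcal CB^{22h^2}/(c_0^6n)$. If $K=K_0$ and every class has a larger measure than this, the labelling is a bijection.*

*Proof.* Give each leaf the class whose value $\gamma_l$ is nearest to the value of $\hat\pi$ on that leaf. The event in (3.6) has probability at most $\alpha$. Outside it, $|\hat\pi-\pi_\gamma|>2\theta$ at every misclassified point, so Markov's inequality and (3.8) give the bound. Under the last condition every label is used, while there are at most $K_0$ leaves. □

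**Remark 3.1.** Theorem 2 can be read with fixed leaf values. Put $\alpha'=(\alpha+4/n)^{1/2}$. By Markov's inequality, for all $\gamma$ outside a subset of $\Gamma$ of relative volume at most $\alpha'$, the bound (3.8) holds with probability at least $1-\alpha'$. The exceptional set depends on the design and on the rest of the model.

**Remark 3.2.** Lopez, Milhaud and Thérond (2016) also let the tree split on $T$. Suppose that $M\in[0,1]$, that $M$ and $\delta$ are independent given $(T,\mathbf X)$, and that the law of $(T,C,\mathbf X)$ does not depend on $\gamma$. Given their number, the complete observations form an i.i.d. sample with regression function $E[M\mid T,\mathbf X]$. If this function is $\pi_\gamma$ for a tree on $(T,\mathbf X)$, the uncensored case of Theorem 2 applies, with $\mu$ the law of $(T,\mathbf X)$ given $\delta=1$. Because $\mu$ is unrestricted, $C$ may here depend on $(T,\mathbf X)$ in any way.

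## 4. Comparison with CART

Random leaf values do not give CART the same guarantee. Take $d=n$ and no censoring, and consider the following model.

1. $X^{(1)}$ and $X^{(2)}$ are independent uniform signs, whose values define four classes. Put $Z=X^{(1)}X^{(2)}$.
2. For $j\ge3$, $X^{(j)}=Z\varepsilon_j$, where the $\varepsilon_j$ are further independent signs with mean $1/\log n$.
3. With $\sigma=(\log n)^{-13}$, each leaf value lies in $[c_Z,c_Z+\sigma]$, where $c_1=2^{-1/2}$ and $c_{-1}=1-2^{-1/2}$.
4. Given $\mathbf X$, the response $U$ is Bernoulli with mean $\pi_\gamma(\mathbf X)$.

**Proposition 2.** *In this model, for every $\gamma$ in the cube, with probability tending to one, every pruned subtree of the least squares CART tree has squared $L^2(\mu)$-error at least $(\log n)^{-25}$. For $\gamma$ uniform on the cube, with probability tending to one, the estimator of Section 2 with $K=4$, $h=2$, $\alpha=1/\log n$ and the smallest admissible $B$ has squared error at most $(\log n)^{\mathcal C}/n$.*

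The second statement is a case of Theorem 2. The first is proved in Appendix B.2, where we show that CART splits on the proxies $X^{(j)}$, $j\ge3$, until its nodes are almost empty.

## Conclusion

For trees of bounded size, a small random perturbation of the class values removes the need for exhaustive search, however the covariates depend on each other. The classes can then be found from noisy or censored responses, with an error of order $1/n$ up to logarithmic factors. These factors are far from those of least squares over all trees: they have an exponent of order $h^2$, and the bound is polynomial in $1/\alpha$. We do not know whether a bound polynomial in $K$ can be reached in polynomial time, and we make no claim about the practical performance of the procedure.

## Appendix A: Main lemmas

**Lemma 1.** *Let $(P_H)$ be $D$ orthogonal projectors on $\mathbb R^n$, and let $L,\eta>0$. For each $y$, the function $F_y$ in (2.2) has a unique minimizer $w=w(y)$, which has positive coordinates and is smooth in $y$. Put $r=(I+LP_w)^{-1}y$. Suppose that $\|y\|^2\le4\eta$ and $\|a\|^2\le\eta$, and let a dot denote differentiation in $y$ along $a$. Then:*

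*(i) $\|P_Hr\|^2\le\Lambda\eta/L$ for all $H$;*

*(ii) $\sum_H\dot w_H^2/w_H\le1/2$;*

*(iii) $\|\dot r\|^2\le\|a-z\|^2+2\langle z,\dot r\rangle$ for all $z\in\mathbb R^n$;*

*(iv) there are vectors $z_H$ in the range of $P_H$ with $\sum_Hw_Hz_H=a-\dot r$ and $\sum_Hw_H\|z_H\|^2\le L\Lambda\eta$.*

*Proof.* The first term of $F_y$ equals $\max_v\{2\langle v,y\rangle-\langle v,(I+LP_w)v\rangle\}$, so it is convex in $w$. It is smooth, with partial derivatives $-g_H$, where $g_H=L\|P_Hr\|^2$. The entropy term has a positive definite Hessian and an infinite inward slope at the boundary. The minimizer is therefore unique and interior, and it is smooth in $y$ by the implicit function theorem. The first-order condition is
$$\eta\log w_H=g_H+\kappa,\tag{A.1}$$
where $\kappa$ does not depend on $H$.

We have $\sum_Hw_Hg_H=\langle r,y-r\rangle\le\|y\|^2/4\le\eta$. By (A.1),
$$g_H-\sum_{H'}w_{H'}g_{H'}=\eta\Big(\log w_H-\sum_{H'}w_{H'}\log w_{H'}\Big)\le\eta\log D.$$
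This proves (i).

Differentiating $y=r+LP_wr$ gives
$$a-\dot r=LP_w\dot r+L\sum_H\dot w_HP_Hr.\tag{A.2}$$
Put $J=\sum_H\dot w_H^2/w_H$. By (A.1) and $\sum_H\dot w_H=0$,
$$L\sum_H\dot w_H\langle\dot r,P_Hr\rangle=\frac12\sum_H\dot w_H\dot g_H=\frac{\eta J}2.$$
Taking the inner product of (A.2) with $\dot r$, we obtain
$$L\langle\dot r,P_w\dot r\rangle+\frac{\eta J}2=\langle a-\dot r,\dot r\rangle\le\frac{\|a\|^2}4\le\frac\eta4.\tag{A.3}$$
Both terms on the left are nonnegative. This proves (ii), and shows that
$$\|\dot r\|^2\le\langle a,\dot r\rangle\le\tfrac12\|a-z\|^2+\tfrac12\|\dot r\|^2+\langle z,\dot r\rangle,$$
which gives (iii).

Finally, set $z_H=LP_H\{\dot r+(\dot w_H/w_H)r\}$. The mean of these vectors is given by (A.2). By (i), (A.3) and $\Lambda\geq 1$,
$$\sum_Hw_H\|z_H\|^2\le2L^2\langle\dot r,P_w\dot r\rangle+2L\Lambda\eta J\le4L\Lambda\cdot\frac\eta4.\qquad\square$$

**Lemma 2.** *Assume (2.1). Fix $\gamma\in\Gamma$, an $\eta$-accurate tree $\mathcal S$ with at most $K$ leaves, and a vector $\xi$ with $\|\xi\|_*^2\le B^{-14h}\eta$. Run the growing step with response $U=\pi_\gamma+\xi$ and the ideal growing step, both from $\mathcal S$ at scale $\eta$. The laws of the two lists of drawn splits are at total variation distance at most $B^{-1/2}$.*

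*Proof.* Consider a round in which both steps have the same history. Let $\hat w$ and $w$ be their respective weights. Put $Q_w=I-(I+LP_w)^{-1}$, so that
$$F_u(w)-\|u\|^2=-\langle u,Q_wu\rangle+\eta\sum_Hw_H\log w_H.$$
For every probability vector $w'$, the operator $Q_{w'}$ is positive semidefinite, is dominated by both $I$ and $LP_{w'}$, and vanishes on $V_0$. Hence $\langle\pi_\gamma,Q_{w'}\pi_\gamma\rangle\le\eta$ by (3.1), and
$$\langle\xi,Q_{w'}\xi\rangle\le L\|\xi\|_*^2\le B^{-11h}\eta.$$
By the Cauchy-Schwarz inequality, $F_U-\|U\|^2$ and $F_{\pi_\gamma}-\|\pi_\gamma\|^2$ differ everywhere by at most $3B^{-11h/2}\eta$.

The point $w$ is an interior minimizer of a convex function plus $\eta$ times the negative entropy. The Bregman divergence of the negative entropy is the Kullback-Leibler divergence, so
$$\eta\,\mathrm{KL}(\hat w\,\|\,w)\le F_{\pi_\gamma}(\hat w)-F_{\pi_\gamma}(w)\le6B^{-11h/2}\eta+B^{-6h}\eta\le7B^{-11h/2}\eta.$$
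There are at most $2B^{3h+1}$ draws in all. By the chain rule, the divergence between the laws of the two lists is at most $14B^{1-5h/2}\le1/B$. Pinsker's inequality completes the proof. □

## Appendix B: Technical results

### B.1. Computational cost

**Lemma 3.** *Under (2.1), the procedure can be carried out in at most $d\,n^{\mathcal C}(1+\|U\|^2)$ operations.*

*Proof.* We minimize (2.2) by the conditional gradient method. At the current point $w$, compute $r=(I+LP_w)^{-1}U$ and $w'_H\propto\exp(L\|P_Hr\|^2/\eta)$. The vector $w'$ minimizes the objective in which the first term is replaced by its tangent at $w$. At iteration $j=0,1,\dots$, move to $(1-\lambda)w+\lambda w'$, with $\lambda=2/(j+2)$.

The operator norm of $P_{w'}-P_w$ is at most one. So along this segment, the first term of (2.2) has second derivative at most $2L^2\|U\|^2$. By convexity, the optimality gaps satisfy $\Delta_{j+1}\le(1-\lambda)\Delta_j+\lambda^2L^2\|U\|^2$. Induction gives $\Delta_j\le4L^2\|U\|^2/(j+2)$ for $j\ge1$. Since $\eta\ge1/n$ and $B^{12h}\le n$, the required accuracy is reached after at most $1+4n^2\|U\|^2$ iterations.

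Each iteration costs $O(Dn^2+n^3)$, and the projectors of one round cost $O(Dn^3)$. By (2.1), the numbers of rounds, of draws and of subsampled points are bounded by a fixed power of $n$. Each draw, update of $V_t$ or rebuilding step costs at most $Dn^{\mathcal C}$. Since $D=2nd$, the result follows. □

### B.2. Proof of Proposition 2

Put $a=1/\log n$, $k_0=\lceil2\log n\rceil$ and $n_0=(\log n)^6$, and let $n$ be large. A *proxy cell* is a set obtained by fixing at most $k_0$ of the variables $X^{(j)}$, $j\ge3$. There are $\exp\{O(\log^2n)\}$ proxy cells.

In a proxy cell $R$, the odds of $Z$ are bounded by $\{(1+a)/(1-a)\}^{k_0}=O(1)$, and so is their inverse. Hence $\operatorname{Var}(\pi_\gamma\mid R)$ and $\operatorname{Cov}(U,Z\mid R)$ exceed an absolute constant $c>0$. For a proxy that is not fixed in $R$,
$$\operatorname{Cov}(U,X^{(j)}\mid R)=a\operatorname{Cov}(U,Z\mid R)\ge ca.$$
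For $j=1,2$, the variable $X^{(j)}$ is independent of $Z$ and the proxies. Thus $\operatorname{Var}(X^{(j)}\mid R)=1$ and $|\operatorname{Cov}(U,X^{(j)}\mid R)|\le\sigma$.

With probability tending to one, two properties hold.

- In every proxy cell with at least $n_0$ observations, the empirical means of $U$, $X^{(j)}$ and $UX^{(j)}$ are within $O(a^2)$ of their conditional expectations, for all $j$. This follows from Hoeffding's inequality, given which observations fall in the cell, and a union bound.
- Every cell that fixes $k_0$ proxies has fewer than $n_0$ observations. Indeed, its probability is at most $0.6^{k_0}\le1/n$, so it contains at least $n_0$ observations with probability at most $1/\lceil n_0\rceil!$.

In each node, CART maximizes the empirical version of $\operatorname{Cov}(U,X^{(j)})^2/\operatorname{Var}(X^{(j)})$. In a proxy cell with at least $n_0$ observations, this quantity is at least $c^2a^2/2$ for an unused proxy, and is $O(a^4)$ for $j=1,2$. By induction from the root, every node with at least $n_0$ observations is a proxy cell.

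Now take a leaf of any pruned subtree. If it has at least $n_0$ observations, the conditional mean squared error on it is at least $c$. Otherwise the fitted value is a fraction $i/N\in[0,1]$ with $N<n_0$, and
$$\left|\frac iN-2^{-1/2}\right|=\frac{|2i^2-N^2|}{2N^2(i/N+2^{-1/2})}\ge\frac1{4n_0^2}.$$
By symmetry, the same bound holds for the distance to $1-2^{-1/2}$. The absolute error is then at least $(4n_0^2)^{-1}-\sigma\ge(8n_0^2)^{-1}$ throughout the leaf. In both cases the conditional mean squared error exceeds $(\log n)^{-25}$. □

## Appendix C: Concentration inequalities

**Proposition C1** (Bitouzé, Laurent and Massart (1999)). *If $T$ and $C$ are independent and continuous, then for all $x>0$,*
$$\mathbb P\left(\sqrt n\,\sup_t\mathbb P(T>t)\,|\hat G(t)-G(t)|>x\right)\le2.5\exp(-2x^2+\mathcal Cx).$$

**Proposition C2** (Vapnik and Chervonenkis; see Anthony and Shawe-Taylor (1993)). *Let $\mathcal R$ be a suitably measurable class of sets with at most $S$ traces on any $2n$ points. Let $\mu_n$ be the empirical law of $n$ independent draws from $\mu$. Then for all $x>0$,*
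$$\mathbb P\left(\exists R\in\mathcal R:\ \mu(R)-\mu_n(R)>x\sqrt{\mu(R)}\right)\le4S\exp(-nx^2/4).$$

Outside this event, $\mu(R)\le2\mu_n(R)+x^2$ for all $R\in\mathcal R$.
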